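# A SHORT PROOF OF UNIFORM CONVERGENCE FOR AVERAGE FRÉCHET DERIVATIVE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Functional sufficient dimension reduction replaces a random function by those of its linear functionals that matter for a response. Lee and Li (2022) estimated these functionals from an average Fréchet derivative. Their main theorem gives a uniform rate of convergence when both the Karhunen–Loève truncation level and the number of directions grow. In this article, we give a short proof that treats the truncations as projections and never estimates the individual principal components. It needs no spectral gaps for the covariance operators, and it yields a smaller error bound. The printed theorem requires two repairs: the ridge bias exponent must be capped at one, and an unbounded predictor kernel needs a moment condition. We show by counterexamples that neither repair can be omitted. We also prove that the limiting operator is unbiased and exhaustive.

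*MSC2020 subject classifications.* 62B05, 62G20, 62R10.

*Key words and phrases.* Average Fréchet derivative, functional central subspace, Karhunen–Loève truncation, ridge regularization, saturation.

## 1. Introduction

Sufficient dimension reduction (SDR) looks for a projection of a predictor $X$ that retains what $X$ says about a response $Y$, or about its conditional mean (Li (1991), Cook and Li (2002)). A regression function that depends only on such a projection has zero derivative in the discarded directions. One can therefore recover the projection by averaging outer products of gradients (Samarov (1993), Xia et al. (2002)). Fukumizu and Leng (2014) estimated these gradients in a reproducing kernel Hilbert space (RKHS). Lee and Li (2022), hereafter LL, developed the method for the case where $X$ and $Y$ are both functions.

In this article, we revisit the main theorem of LL, their Theorem 7. Their estimator uses $n$ observations, keeps $d$ kernel principal components of each of $X$ and $Y$, and applies a ridge penalty $\epsilon$. The theorem states that the leading $q$ eigenfunctions of the average Fréchet derivative $M$ are estimated with error

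$$
\max_{k\le q}\|\hat\phi_k-\phi_k\|=O_P\big[\nu_q(M)^{-1}\{\epsilon^{-1}(\xi\vee d^{-\beta_2})+\epsilon^{\beta_1}\}\big],
\qquad
\xi=\frac{d^2n^{-1/2}}{\nu_d(\Sigma_{XX})\wedge\nu_d(\Sigma_{YY})}. \tag{1}
$$

Here $\nu_j$ is the smallest gap among the first $j+1$ eigenvalues of an operator, and $\Sigma_{XX},\Sigma_{YY}$ are the kernel covariance operators. The exponents $\beta_1$ and $\beta_2$ measure smoothness and eigenvalue decay. Both $d$ and $q$ may diverge.

LL reach (1) by comparing truncated sample operators with truncated population operators, which is where $\xi$ arises. Three observations make that comparison unnecessary. The predictor truncation changes the sample covariance by at most its first discarded eigenvalue. The response truncation enters the final estimator only through a square, which the discarded sample variance controls. And the expected discarded sample variance is at most the population tail sum. Together these give the bound with $n^{-1/2}$ in place of $\xi$.

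Statement (1) is false in its printed generality, so any proof must repair it. We replace $\epsilon^{\beta_1}$ by $\epsilon^{\beta_1\wedge1}$. We also state a moment condition for root-$n$ convergence of the sample covariances, which is automatic when the predictor kernel is bounded. Section 6 shows that the theorem fails if either repair is omitted. The first repair costs nothing after tuning: for every $\beta_1$, our best rate is at least as fast as the best rate claimed by (1).

Our argument draws on several lines of earlier work.

First, the operator treatment of ridge regression is standard (Caponnetto and De Vito (2007), Smale and Zhou (2007)). For the untruncated regression operator, Li and Song (2017) obtained the rate $\epsilon^{-1}n^{-1/2}+\epsilon^{\beta_1\wedge1}$. Our identity (7) is the usual ridge decomposition with a projection inserted. The cap on $\beta_1$ is the classical saturation effect (Engl, Hanke and Neubauer (1996); see Meunier et al. (2024) for vector-valued regression).

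Second, comparing sample and population tail sums through the maximum principle of Fan (1949) is a familiar device in principal component analysis; see Shawe-Taylor et al. (2005) and Reiss and Wahl (2020). Amini (2021) studied ridge regression with a truncated kernel matrix, and Brogat-Motte et al. (2022) studied it with a projected output. Both works concern prediction error.

More recently, Choi, Tang and Li (2026) sharpened the rate of Li and Song (2017) for bounded kernels with polynomially decaying eigenvalues. Their estimator involves neither truncations nor derivatives. For the doubly truncated estimator considered here, the only earlier analysis we know is that of LL.

Sections 2 to 4 describe the target, the average Fréchet derivative and its estimator. Section 5 states the main theorem, and Section 6 the counterexamples. Section 7 compares the arguments. The Appendix contains all proofs, beginning with the complete proof of the main theorem in Section A.1. No result of LL is used.

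## 2. Dimension reduction subspace and regression operator

In this section, we define the population target and the operator that represents the regression. Assumptions 1 to 7 are those of LL, with the same numbers, restricted to the parts that concern the central subspace.

**2.1. Functional central subspace.** Let $X$ and $Y$ be random elements of Hilbert spaces $\Omega_X$ and $\Omega_Y$. Let $\kappa_X,\kappa_Y$ be measurable positive definite kernels on these spaces, with RKHSs $\mathcal H_X,\mathcal H_Y$. Write $\Phi(x)=\kappa_X(\cdot,x)$ and $\Psi(y)=\kappa_Y(\cdot,y)$. All Hilbert spaces are real and separable. LL use nested kernels, which depend only on the norms and the inner product of their two arguments. Our positive results do not need this restriction.

**ASSUMPTION 1.** The means of $\kappa_X(X,X)$ and $\kappa_Y(Y,Y)$ are finite. Up to additive constants, $\mathcal H_X$ is dense in $L_2(P_X)$ and $\mathcal H_Y$ is dense in $L_2(P_Y)$.

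A closed subspace $\mathcal S\subseteq\Omega_X$, with orthogonal projection $\Pi_{\mathcal S}$, is *sufficient* if

$$
E\{g(Y)\mid X\}=E\{g(Y)\mid\Pi_{\mathcal S}X\}\quad\text{for all }g\in\mathcal H_Y. \tag{2}
$$

The functional central subspace $\mathcal S_{Y|X}$ is the smallest sufficient subspace. Statements about it presuppose that it exists, and we write $\Pi$ for the projection onto it.

Taking $\mathcal H_Y=\Omega_Y$ and $\Psi(y)=y$ gives the functional central mean subspace instead. Our proofs never use the density of $\mathcal H_Y$, so Theorems 1 and 2 cover that case too.

**2.2. Regression operator.** We abbreviate the covariance operators of $\Phi(X)$ and $\Psi(Y)$, and their cross-covariance, as

$$
A=\Sigma_{XX},\qquad B=\Sigma_{YY},\qquad C=\Sigma_{XY}:\mathcal H_Y\to\mathcal H_X.
$$

The eigenvalues of $A$ and $B$ are $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$. Finite lists of eigenvalues are padded with zeros. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

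**ASSUMPTION 2.** The operator $A$ is injective, and $C=Am$ for a Hilbert–Schmidt operator $m:\mathcal H_Y\to\mathcal H_X$.

The following standard fact (see Li and Song (2017)) explains why $m$ is called the regression operator.

**PROPOSITION 1.** *Under Assumptions 1 and 2, for each $g\in\mathcal H_Y$, the difference $E\{g(Y)\mid X\}-(mg)(X)$ is almost surely constant.*

## 3. Average Fréchet derivative

In this section, we define the operator to be estimated and identify its range.

**ASSUMPTION 3.** The kernel $\kappa_X$ is continuously differentiable. As is usual for kernels, this means that its first partial Fréchet derivatives and the mixed derivative $\partial_1\partial_2\kappa_X$ exist and are continuous.

**LEMMA 1.** *Under Assumption 3, the limit $D(x)u=\lim_{s\to0}s^{-1}\{\Phi(x+su)-\Phi(x)\}$ exists in $\mathcal H_X$ and defines a bounded linear operator $D(x):\Omega_X\to\mathcal H_X$. The maps $\Phi$ and $x\mapsto D(x)u$ are continuous.*

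**ASSUMPTION 4.** The random variable $\|D(X)\|$ has a finite fourth moment.

The average Fréchet derivative is the positive trace class operator

$$
M=E\{D(X)^*mm^*D(X)\}.
$$

In the notation of LL, $D(x)=\partial_x\kappa_X(x)$ and $M=E(F_{Y|X})$.

The map $G(x)=m^*\Phi(x)$ collects the regression functions, because $\langle g,G(x)\rangle=(mg)(x)$. To differentiate (2), one must read it as an identity between these functions:

$$
G(x)=G(\Pi x)\quad\text{for every }x\in\Omega_X. \tag{3}
$$

This reading is implicit in Theorems 2 and 3 of LL, which are asserted at every $x$. By continuity of $G$, it follows from the almost sure reading if $\Pi X$ has support $\mathcal S_{Y|X}$ and the conditional law of $X-\Pi X$ given $\Pi X$ has support $\mathcal S_{Y|X}^{\perp}$. It does not follow in general; see Proposition 2(c).

**ASSUMPTION 5.** The law of $\Pi X$ has convex support.

**THEOREM 1.** *Suppose Assumptions 1 to 4 hold, with (2) read for $\mathcal S_{Y|X}$ as in (3).*

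(a) *Unbiasedness: $\overline{\rm ran}(M)\subseteq\mathcal S_{Y|X}$.*

(b) *Exhaustiveness: under Assumption 5, $\overline{\rm ran}(M)=\mathcal S_{Y|X}$.*

This is Theorem 4 of LL. It shows that the eigenfunctions of $M$ with positive eigenvalues form a basis of the target space. The convergence theorem below uses neither (3) nor Assumption 5.

## 4. Sample estimator

In this section, we write the estimator of LL in terms of projections.

Let $(X^i,Y^i)$, $i\le n$, be independent copies of $(X,Y)$, and let $E_n$ denote the sample average. Let $\hat A,\hat B,\hat C$ be the centered sample covariance operators, with divisor $n$. Denote the ordered eigenpairs of $\hat A$ and $\hat B$ by $(\hat a_k,\hat f_k)$ and $(\hat b_k,\hat g_k)$, with ties broken in any measurable way.

Let $P$ and $Q$ project onto the spans of $\hat f_1,\dots,\hat f_d$ and $\hat g_1,\dots,\hat g_d$. The sample covariance between the $k$th Karhunen–Loève coefficient of $\Phi(X)$ and the $l$th of $\Psi(Y)$ is $\langle\hat f_k,\hat C\hat g_l\rangle$. Hence the truncated operators in equation (5) of LL are $\hat\Sigma^d_{XX}=P\hat A$ and $\hat\Sigma^d_{XY}=P\hat CQ$. Put

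$$
R=(P\hat A+\epsilon I)^{-1},\qquad L=RP\hat C.
$$

The estimators in equations (6) and (7) of LL are then exactly

$$
\hat m=LQ,\qquad \hat M=E_n\{D(X)^*\hat m\hat m^*D(X)\}.
$$

Let $(\lambda_k,\phi_k)$ and $(\hat\lambda_k,\hat\phi_k)$ be the ordered eigenpairs of $M$ and $\hat M$. The eigenfunctions have unit norm, with signs chosen so that $\langle\hat\phi_k,\phi_k\rangle\ge0$. Recall that $\nu_q(M)=\min_{k\le q}(\lambda_k-\lambda_{k+1})$.

## 5. Uniform convergence

In this section, we state three lemmas and then the main theorem. The first lemma is the classical eigenvector bound; compare Bosq (2000) and Yu, Wang and Samworth (2015).

**LEMMA 2.** *We have $\nu_q(M)\max_{k\le q}\|\hat\phi_k-\phi_k\|\le2\sqrt2\,\|\hat M-M\|$.*

The other two concern the sampling error and the discarded sample variance,

$$
\delta=\|\hat A-A\|_{\rm HS}+\|\hat C-C\|_{\rm HS},\qquad \hat\tau=\sum_{k>d}(\hat a_k+\hat b_k).
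$$

For $\delta$ we use the moment condition

$$
E\big[\kappa_X(X,X)\{\kappa_X(X,X)+\kappa_Y(Y,Y)\}\big]<\infty. \tag{4}
$$

It follows from Assumption 1 whenever $\kappa_X$ is bounded, as the radial basis kernel is.

**LEMMA 3.** *Suppose Assumption 1 holds.*

(a) *For all $n$ and $d$, $E\hat\tau\le\sum_{k>d}(a_k+b_k)$.*

(b) *Under (4), $\delta=O_P(n^{-1/2})$.*

The next lemma is deterministic and handles both truncations. Let $\Gamma=\epsilon(A+\epsilon I)^{-1}m$ denote the ridge bias.

**LEMMA 4.** *Under Assumptions 1 and 2, for every sample, every $d$ and every $\epsilon>0$:*

(a) $\|L-m\|_{\rm HS}\le\|\Gamma\|_{\rm HS}+\epsilon^{-1}(1+2\|m\|_{\rm HS})(\delta+\hat\tau)$;

(b) $\|LL^*-\hat m\hat m^*\|_{\rm HS}\le\epsilon^{-1}\hat\tau$.

The last two assumptions give the sizes of $\Gamma$ and $\hat\tau$.

**ASSUMPTION 6.** We have $m=A^{\beta_1}m^0$, where $\beta_1>0$ and $m^0$ is Hilbert–Schmidt.

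**ASSUMPTION 7.** For some $\beta_2>0$, $\sum_{k>d}(a_k+b_k)=O(d^{-\beta_2})$.

**THEOREM 2.** *Suppose Assumptions 1 to 4, 6 and 7 and condition (4) hold. Let $d\ge1$, $q\ge1$ and $\epsilon\in(0,1]$ be any deterministic sequences with $\nu_q(M)>0$. Put*

$$
\beta=\beta_1\wedge1,\qquad r_n=\epsilon^{-1}(n^{-1/2}+d^{-\beta_2})+\epsilon^{\beta}.
$$

*Then $\|\hat M-M\|_{\rm HS}=O_P(r_n+r_n^2)$, and*

$$
\max_{k\le q}\|\hat\phi_k-\phi_k\|=O_P\{\nu_q(M)^{-1}r_n\}. \tag{5}
$$

Three remarks describe the scope of the theorem.

First, the implied constants depend only on $\beta_1$ and on upper bounds for $\|m^0\|_{\rm HS}$, for the assumed moments and for the constant in Assumption 7. The law of $(X,Y)$, and with it the rank of $M$, may therefore change with $n$ as long as these bounds are uniform.

Second, (4) enters only through Lemma 3(b). Without it, the same proof applies with $n^{-1/2}$ replaced by any $\eta_n\ge n^{-1/2}$ such that $\delta=O_P(\eta_n)$.

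Third, (5) contains the repaired form of (1) and improves on it.

**COROLLARY 1.** *Suppose the conditions of Theorem 2 hold.*

(a) *Bound (1) holds with $\epsilon^\beta$ in place of $\epsilon^{\beta_1}$. It holds exactly as printed if $\beta_1\le1$, or if $\epsilon^2=O(\xi\vee d^{-\beta_2})$.*

(b) *The choices $d\ge n^{1/(2\beta_2)}$ and $\epsilon=n^{-1/(2+2\beta)}$ give $r_n\asymp n^{-\beta/(2+2\beta)}$. For every $\beta_1>0$, no choice of $d$ and $\epsilon$ makes the expression in braces in (1) of smaller order than this.*

## 6. Counterexamples

In this section, we show that the two repairs and the pointwise reading (3) cannot be dropped. The examples use $\Omega_X=\mathbb R^2$ and $\Omega_Y=\mathbb R$, which may be viewed as finite-dimensional function spaces.

**PROPOSITION 2.** *Fix $\beta_1>0$, and take $d=\lceil(\log n)^{1/2}\rceil$ and $\epsilon=(\log n)^{-5/\beta}$. Each of the following occurs in a model with nested kernels that satisfies Assumptions 1 to 7 of LL, for every $\beta_2>0$.*

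(a) *Both kernels are bounded, and $\Pr(\|\hat\phi_1-\phi_1\|\ge c\epsilon)\to1$ for some $c>0$.*

(b) *For some $c>0$, $\liminf_n\Pr(\|\hat\phi_1-\phi_1\|\ge c\epsilon^{\beta}\log n)>0$.*

(c) *With (2) read almost surely, $\mathcal S_{Y|X}$ is a line, while $M$ has rank two.*

*In (a) and (b), identity (3) holds, $q=2$ and $\lambda_1>\lambda_2>0$. Moreover, the right side of (1) is $O_P(\epsilon^{\beta_1})$ for large $\beta_2$.*

Part (a) contradicts (1) for every $\beta_1>1$. Part (b) shows that, without (4), the bound can fail even with the capped exponent. Part (c) shows that the almost sure form of (2) does not give unbiasedness.

## 7. Discussion

We close by comparing the two routes to the theorem. The comparison rests on the statements in the main article of LL; we have not seen the proofs in its supplement.

(a) LL introduce truncated population operators and estimate them in their Lemma 4. That step costs a factor $d^2$ and requires the first $d$ eigenvalues of both covariance operators to be simple. Here the step is absent. The only sampling fact needed about the truncations is the trace inequality of Lemma 3(a).

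(b) LL bound $\hat m-m$ in their Theorem 5, and then pass to products. We neither use nor reprove that bound. The estimator depends on $\hat m$ only through $\hat m\hat m^*=LQL^*$, and Lemma 4(b) removes $Q$ from this product directly.

(c) Eigenvector perturbation is used once, for $M$ itself. The probability needed is Markov's inequality and the variance of a sample mean.

We do not claim that (5) is minimax optimal. Under further conditions, the methods of Choi, Tang and Li (2026) may improve its sampling term.

## APPENDIX: PROOFS

### A.1. Proof of the main theorem

**Proof of Lemma 2.** Put $\eta=\|\hat M-M\|$ and fix $k\le q$. The min–max principle gives $|\hat\lambda_k-\lambda_k|\le\eta$. Hence

$$
\|(M-\lambda_kI)\hat\phi_k\|=\|(M-\hat M)\hat\phi_k+(\hat\lambda_k-\lambda_k)\hat\phi_k\|\le2\eta.
$$

Let $c=\langle\hat\phi_k,\phi_k\rangle\in[0,1]$. Expanding in an eigenbasis of $M$ shows that the left side is at least $\nu_q(M)(1-c^2)^{1/2}$. Finally, $\|\hat\phi_k-\phi_k\|^2=2(1-c)\le2(1-c^2)$. ∎

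**Proof of Lemma 3.** (a) Let $P_0$ project onto the first $d$ eigenfunctions of $A$. The numbers $\|P_0\hat f_k\|^2$ lie in $[0,1]$ and sum to at most $d$. Thus ${\rm tr}(P_0\hat A)=\sum_k\hat a_k\|P_0\hat f_k\|^2\le\sum_{k\le d}\hat a_k$. Since $E\hat A=(1-1/n)A$,

$$
E\sum_{k>d}\hat a_k\le E\,{\rm tr}\{(I-P_0)\hat A\}\le\sum_{k>d}a_k.
$$

The same argument applies to $\hat B$.

(b) For any square-integrable Hilbert-valued $Z$, independence gives

$$
E\|(E_n-E)Z\|^2\le n^{-1}E\|Z\|^2. \tag{6}
$$

Let $\bar\Phi=\Phi(X)-E\Phi(X)$ and $\bar\Psi=\Psi(Y)-E\Psi(Y)$. Then

$$
\hat C-C=(E_n-E)(\bar\Phi\otimes\bar\Psi)-(E_n\bar\Phi)\otimes(E_n\bar\Psi).
$$

Assumption 1 and (4) give $E\|\bar\Phi\|^2\|\bar\Psi\|^2<\infty$. By (6), the two terms have Hilbert–Schmidt norms $O_P(n^{-1/2})$ and $O_P(n^{-1})$. Replacing $\bar\Psi$ by $\bar\Phi$ handles $\hat A-A$. ∎

**Proof of Lemma 4.** (a) We have

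$$
L-m+\Gamma=R\{P(\hat C-\hat Am)+(P\hat A-A)\Gamma\}. \tag{7}
$$

To check this, multiply on the left by $P\hat A+\epsilon I$ and use $\epsilon m=(A+\epsilon I)\Gamma$. The claim follows from (7), because $\|R\|\le\epsilon^{-1}$, $\|\Gamma\|_{\rm HS}\le\|m\|_{\rm HS}$, and

$$
\hat C-\hat Am=(\hat C-C)-(\hat A-A)m,\qquad \|P\hat A-A\|\le\hat a_{d+1}+\|\hat A-A\|.
$$

(b) Let $U:\mathbb R^n\to\mathcal H_X$ have columns $n^{-1/2}\{\Phi(X^i)-E_n\Phi(X)\}$, and define $V$ in the same way from $\Psi$. Then $\hat A=UU^*$, $\hat B=VV^*$ and $L=RPUV^*$. Since $P$ commutes with $\hat A$,

$$
\|RPU\|^2=\|R(P\hat A)R\|\le\sup_{a\ge0}\frac{a}{(a+\epsilon)^2}\le\frac1\epsilon.
$$

Also $\|V^*(I-Q)\|_{\rm HS}^2=\sum_{k>d}\hat b_k\le\hat\tau$. Therefore

$$
\|LL^*-\hat m\hat m^*\|_{\rm HS}=\|L(I-Q)L^*\|_{\rm HS}\le\|L(I-Q)\|^2_{\rm HS}\le\hat\tau/\epsilon.\qquad∎
$$

**Proof of Theorem 2.** Assumption 6 and the inequality $a^\beta\epsilon^{1-\beta}\le a+\epsilon$ give

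$$
\|\Gamma\|_{\rm HS}\le\|m^0\|_{\rm HS}\sup_{0\le a\le a_1}\frac{\epsilon a^{\beta_1}}{a+\epsilon}\le\|m^0\|_{\rm HS}\,a_1^{\beta_1-\beta}\epsilon^\beta.
$$

By Lemma 3, Assumption 7 and Markov's inequality, $\delta+\hat\tau=O_P(n^{-1/2}+d^{-\beta_2})$. Lemma 4 now gives $\|L-m\|_{\rm HS}=O_P(r_n)$ and

$$
\|\hat m\hat m^*-mm^*\|_{\rm HS}\le\hat\tau/\epsilon+2\|m\|\,\|L-m\|_{\rm HS}+\|L-m\|_{\rm HS}^2=O_P(r_n+r_n^2).
$$

Writing $D=D(X)$, we have

$$
\|\hat M-M\|_{\rm HS}\le\|\hat m\hat m^*-mm^*\|_{\rm HS}\,E_n\|D\|^2+\|(E_n-E)(D^*mm^*D)\|_{\rm HS}.
$$

By Assumption 4 and (6), $E_n\|D\|^2=O_P(1)$ and the last term is $O_P(n^{-1/2})$. Since $n^{-1/2}\le r_n$, the first assertion follows.

Lemma 2 then gives (5) along those $n$ for which $r_n\le1$. For the other $n$, (5) is immediate from $\nu_q(M)\|\hat\phi_k-\phi_k\|\le2\|M\|$. ∎

**Proof of Corollary 1.** Since $\nu_d(A)\le a_1$, we have $n^{-1/2}\le a_1\xi$. This gives (a).

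The rate in (b) follows by substitution. For the comparison, $\nu_d(A)\le a_d=O(d^{-\beta_2})$ implies $\xi d^{-\beta_2}\gtrsim n^{-1/2}$, and so $\xi\vee d^{-\beta_2}\gtrsim n^{-1/4}$. The expression in braces in (1) is thus at least of order $n^{-\beta_1/(4+4\beta_1)}$. Finally, $\beta_1/(4+4\beta_1)<\beta/(2+2\beta)$. ∎

### A.2. Proofs of the population results

**Proof of Proposition 1.** For $f\in\mathcal H_X$, the covariance of $f(X)$ with the stated difference is $\langle f,(C-Am)g\rangle=0$. By density of $\mathcal H_X$, the difference has variance zero. ∎

**Proof of Lemma 1.** We adapt the Euclidean argument of Steinwart and Christmann (2008, Section 4.3). Let $\Delta_s(x)=s^{-1}\{\Phi(x+su)-\Phi(x)\}$. Then

$$
\langle\Delta_s(x),\Delta_t(x')\rangle=\int_0^1\!\!\int_0^1\partial_1\partial_2\kappa_X(x+\alpha su,\,x'+\alpha'tu)[u,u]\,d\alpha\,d\alpha'.
$$

As $s,t\to0$, this tends to $\partial_1\partial_2\kappa_X(x,x')[u,u]$. Taking $x'=x$ shows that $\Delta_s(x)$ is Cauchy. Its limit is the function $\partial_1\kappa_X(x,\cdot)[u]$, which is linear in $u$. The resulting identity

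$$
\langle D(x)u,D(x')u\rangle=\partial_1\partial_2\kappa_X(x,x')[u,u]
$$

gives boundedness of $D(x)$ and continuity of $x\mapsto D(x)u$. Continuity of $\Phi$ follows from that of $\kappa_X$. ∎

**Proof of Theorem 1.** The derivative of $G$ at $x$ in direction $u$ is $G'(x)u=m^*D(x)u$. Since $\langle u,Mu\rangle=E\|G'(X)u\|^2$,

$$
\ker M=\{u:G'(X)u=0\text{ almost surely}\}.
$$

(a) By (3), $G'(x)u=G'(\Pi x)\Pi u$. Hence $\mathcal S_{Y|X}^\perp\subseteq\ker M$. Take orthogonal complements.

(b) Let $K$ be the support of $\Pi X$, and let $\Pi_0$ project onto $\overline{\rm ran}(M)$. The formula in (a) also gives $G'(x)=G'(\Pi x)$. Thus, for $u\in\ker M$, the continuous map $z\mapsto G'(z)u$ vanishes on $K$.

Suppose $z,z'\in K$ and $\Pi_0z=\Pi_0z'$. Then $z'-z\in\ker M$, and the segment from $z$ to $z'$ lies in $K$. The derivative of $G$ along this segment is zero, so $G(z)=G(z')$. Hence $G=H\circ\Pi_0$ on $K$, for some map $H$.

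To check measurability, choose a $\sigma$-compact $K_0\subseteq K$ that carries the law of $\Pi X$. For closed $F$, the set $H^{-1}(F)\cap\Pi_0K_0=\Pi_0\{K_0\cap G^{-1}(F)\}$ is $\sigma$-compact. So $H$ is Borel on $\Pi_0K_0$.

By (a), $\Pi_0\Pi=\Pi_0$, and therefore $G(X)=H(\Pi_0X)$ almost surely. Proposition 1 shows that $\overline{\rm ran}(M)$ is sufficient. It thus contains $\mathcal S_{Y|X}$. ∎

### A.3. Proof of Proposition 2

One construction serves for all three parts. We use a *light* version for (a) and (c), and a *heavy* version for (b).

*Step 1: the model.* Identify $\mathbb R^2$ with $\mathbb C$. Let $T$ be uniform on $(0,1)$, and let $\sigma$ be an independent symmetric sign. Set

$$
Y=\sigma T,\qquad \rho=(1/T-1)^{1/2},\qquad X=\rho\theta,\qquad\theta=e^{i\vartheta(\rho)},
$$

where the Borel function $\vartheta$ will be chosen later. Then $T=t(X)$ for $t(x)=1/(1+|x|^2)$, and $\rho$ has a bounded positive density on $(0,\infty)$. Since $Y$ determines $X$, a subspace is sufficient exactly when the projection of $X$ onto it determines $X$ almost surely.

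Let $\psi_k(t)=\sqrt2\cos(k\pi t)$ and $f_0=1$. In the light version, take $f_1=\psi_1$. In the heavy version, let $f_1$ be the square-integrable function $t^{-1/2}/(2-\log t)$, standardized to mean zero and variance one. In both versions $f_1'<0$ on $(0,1)$, so $\langle f_1,\psi_1\rangle>0$. Also $|f_1'(t)|\lesssim t^{-3/2}$.

For $k\ge2$, choose a unit vector $f_k\in{\rm Span}(\psi_1,\dots,\psi_k)$ orthogonal to $f_1,\dots,f_{k-1}$. Then $|f_k|\le\sqrt{2k}$ and $|f_k'|\le\pi k\sqrt{2k}$. The span of $f_2,f_3,\dots$ contains every function $\langle f_1,\psi_1\rangle\psi_k-\langle f_1,\psi_k\rangle\psi_1$. A centered function orthogonal to all of these is a multiple of $f_1$. Hence $(f_k)_{k\ge0}$ is an orthonormal basis of $L_2(0,1)$.

Fix an integer $p>\beta_1$. Put $a_k=2^{-k}$ and $\mathbf f(t)=(a_k^{1/2}f_k(t))_{k\ge1}$. Define the kernels as the inner products of the features

$$
\Phi(x)=\mathbf f(t(x)),\qquad
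\Psi(y)=\Big(\big(a_k^{p+1/2}f_k(|y|)\big)_{k\ge1},\ \big(\sqrt2\,{\rm sgn}(y)\,a_k^{p+1/2}f_k(|y|)\big)_{k\ge0}\Big),
$$

with $\Psi(y)=0$ unless $0<|y|<1$. Both kernels are nested, and in the light version both are bounded.

The coordinates of each feature vector are uncorrelated and have positive variances. We may therefore identify $\mathcal H_X$ with $\ell^2$ and $\mathcal H_Y$ with $\ell^2\oplus\ell^2$. Then $A={\rm diag}(a_k)$ and $m=(A^p,0)$. The operator $B$ is diagonal, with the distinct entries $a_k^{2p+1}$, $k\ge1$, and $2a_k^{2p+1}$, $k\ge0$.

The map $\Phi$ is continuously differentiable. Its derivative is bounded, since $|\nabla t|^2=4t^3(1-t)$. Thus Assumptions 1 to 4, 6 and 7 hold, for every $\beta_2$. The conditions of LL on the central mean subspace hold trivially, since $Y$ is bounded and $E(Y\mid X)=0$.

For a bounded self-adjoint operator $W$,

$$
D(X)^*WD(X)=w_W(T)\,\theta\otimes\theta,\qquad w_W(t)=4t^3(1-t)\langle\mathbf f'(t),W\mathbf f'(t)\rangle,
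$$

where $\theta\otimes\theta$ is the real outer product. The function $w_W$ is bounded and continuous. For $W_0=mm^*=A^{2p}$, the function $w_0=w_{W_0}$ is positive on $(0,1)$. So $M$ has rank two unless $X$ lies on a line through the origin.

*Step 2: part (c).* Along the curve $\{(s,s\log s):s>0\}$, the squared radius has derivative $2s(1+\log s+\log^2s)>0$ and runs from $0$ to $\infty$. Choose $\vartheta$ so that $X$ lies on this curve. The first coordinate axis is then sufficient.

For any other direction $v$, we have $v_2\ne0$, and $s\mapsto v_1s+v_2s\log s$ has an interior extremum. It maps two disjoint intervals diffeomorphically onto the same interval, so $\langle v,X\rangle$ does not determine $X$. Hence $\mathcal S_{Y|X}$ is the first axis. The support of $\Pi X$ is a half-line, which is convex, and $M$ has rank two.

*Step 3: the angle for parts (a) and (b).* For a symmetric $2\times2$ matrix $\Lambda$, put $z(\Lambda)=\Lambda_{11}-\Lambda_{22}+2i\Lambda_{12}$. If $z(\Lambda)\ne0$, the eigenvalues are distinct, and the leading eigenvector has argument $\frac12\arg z(\Lambda)$ modulo $\pi$. Note that $z(\theta\otimes\theta)=\theta^2$.

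Let $W_1=-2A^{2p-1}$ in the light version. Let $W_1=a_1^{-2}e_1\otimes e_1$ in the heavy version, where $e_1$ is the coordinate vector with index one. Put $w_1=w_{W_1}$ and $z_j=E\{w_j(T)\theta^2\}$, so that $z_0=z(M)$.

The functions $w_0$ and $w_1$ are not proportional. In the light version, divide by $t^3(1-t)$ and compare the Fourier coefficients of $\cos(2k\pi t)$. In the heavy version, $w_0/w_1$ is a constant plus a nonzero function that tends to zero as $t\to0$.

Thus $\bar w=w_1-\mu w_0$, with $\mu=Ew_1(T)/Ew_0(T)$, is centered and nonzero. Start with $\theta^2=i$ where $\bar w(T)>0$, and $\theta^2=1$ elsewhere. Then $z_0$ lies in the open first quadrant, and $z_1-\mu z_0$ is a positive multiple of $i-1$. Consequently,

$$
z_0\ne0,\qquad{\rm Im}(z_1/z_0)\ne0. \tag{8}
$$

Since $w_0$ and $w_1$ are bounded, (8) survives any change of $\theta$ on an event of small enough probability. We make two such changes.

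First, set $\vartheta(\rho)=\rho$ for all large $\rho$. Second, take a dense sequence of nonzero points $x_j\in\mathbb R^2$. Choose disjoint compact nowhere dense sets $N_j\subset(|x_j|,|x_j|+1/j)$ of positive measure, so small that $\int_N(1+\rho)\,d\rho$ is small for $N=\bigcup_jN_j$. Reset $\vartheta=\arg x_j$ on $N_j$. The support of $X$ is now $\mathbb R^2$.

No line is sufficient. To see this, fix a direction $e^{i\alpha}$. Around its large zeros, $\rho\cos(\rho-\alpha)$ maps disjoint intervals $I_k$ diffeomorphically onto $(-1,1)$, with derivative at most $1+\rho$ in absolute value. The measure of the image of $I_k\cap N$ therefore tends to zero. For large $k$, the images of $I_k\setminus N$ and $I_{k+1}\setminus N$ overlap in positive measure, so the projection does not determine $X$.

Hence $\mathcal S_{Y|X}=\mathbb R^2$. Assumption 5 and (3) hold, and $\lambda_1>\lambda_2>0$.

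*Step 4: expansion of the estimator.* Call a quantity *negligible* if its norm is $O_P\{(\log n)^{-j}\}$ for every $j$. Multiplication by a fixed power of $\epsilon^{-1}$ preserves this property.

The gaps $\nu_d(A)$ and $\nu_d(B)$ are at least $2^{-cd}$ for a constant $c$, so $\xi$ is negligible. The right side of (1) is therefore $O_P(\epsilon^{\beta_1})$ for large $\beta_2$. By Lemma 3(a), $\hat\tau$ is negligible. So are $(I-P)\hat A$ and $(I-P)\hat C=(I-P)UV^*$, the latter having norm at most $(\hat\tau\,{\rm tr}\hat B)^{1/2}$.

Apart from the coordinates containing $f_1$, both feature vectors are bounded. Hence (6) applies to all parts of $\hat A$ and $\hat C$ except the entries involving $f_1^2$. Put

$$
\tilde a_1=a_1E_nf_1^2(T),\qquad\gamma=\sqrt2\,a_1^{p+1}E_n\{\sigma f_1^2(T)\},
$$

and let $\tilde A$ be $A$ with first entry $\tilde a_1$. The law of large numbers gives $\tilde a_1\to a_1$ and $\gamma\to0$.

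Up to negligible terms, $P\hat A=\tilde A$ and $P\hat C=(\tilde AA^p,\ \gamma e_1\otimes e_1)$. The resolvent identity and Lemma 4(b) then give, again up to a negligible term,

$$
\hat m\hat m^*=\tilde A^2(\tilde A+\epsilon I)^{-2}A^{2p}+\gamma^2(\tilde a_1+\epsilon)^{-2}e_1\otimes e_1. \tag{9}
$$

In the light version, $\tilde a_1-a_1$ and $\gamma$ are negligible. Since $|(1+x)^{-2}-1+2x|\le3x^2$ for $x\ge0$, (9) yields $\hat m\hat m^*=W_0+\epsilon W_1+o_P(\epsilon)$ in operator norm. As $D$ is bounded,

$$
z(\hat M)=z_0+\epsilon\{z_1+o_P(1)\}.
$$

By (8), the leading eigenvector turns through an angle of exact order $\epsilon$. This proves (a).

In the heavy version, the first term of (9) is $W_0+O_P(\epsilon)$, so

$$
z(\hat M)=z_0+\gamma^2\{z_1+o_P(1)\}+O_P(\epsilon).
$$

With probability at least $1-e^{-1}$, the smallest $T^i$ is at most $1/n$. The corresponding $f_1^2(T^i)$ is then at least a constant times $n/(\log n)^2$. Given all the $T^i$, symmetry shows that, with probability at least $1/2$, the other terms of $\sum_i\sigma^if_1^2(T^i)$ do not sum to the opposite sign from this term.

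Thus, for some $c>0$ and all large $n$, the event $\gamma^2\ge c(\log n)^{-4}$ has probability at least $1/4$. On this event, $\epsilon/\gamma^2=O(1/\log n)$. By (8), the leading eigenvector turns through an angle of order $\gamma^2$, except with probability tending to zero. Since $(\log n)^{-4}=\epsilon^\beta\log n$, this proves (b). ∎
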